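# A Nyquist Law for the ELBO Error of Spectral Mixture Kernels, and the Optimal Allocation of Spectral Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based inference for the spectral mixture kernel shares $M$ random spectral points among the mixture components. Jung, Song and Park (2022) choose the shares by minimizing a Frobenius-norm surrogate for the error of their ELBO estimator. We ask which shares minimize the error itself. For $N\gg M$ inputs filling a large domain in any fixed dimension, we find the exact limit of the error per observation. Each frequency contributes its power times the fraction by which the spectral points fall short of the Nyquist density there. The best allocation therefore solves a convex program, and for large budgets it follows a square-root law. The Frobenius rule can lose an arbitrarily large factor, even to equal sampling. We also show that random points drawn from a level set of the spectral density match the best approximation of the same rank, including its leading constant.

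## 1. Introduction

A stationary Gaussian process ($\mathcal{GP}$) is determined by its spectral density $p$. The spectral mixture (SM) kernel of Wilson & Adams (2013) takes $p$ to be a Gaussian mixture with weights $w_1,\dots,w_Q$. The SVSS method of Jung et al. (2022) trains this kernel by drawing $m_q$ spectral points from the $q$-th component and evaluating the likelihood of the resulting low-rank model.

The method must decide how to divide its budget $M=\sum_q m_q$. Jung et al. bound the error of their evidence lower bound (ELBO) estimator by a norm of the kernel error, and minimize the mean squared Frobenius norm. They report that this rule can harm inference when one weight dominates. Their implementation therefore passes the weights through a sigmoid, a step they list as lacking theoretical support.

We compute the error directly, in the regime $M\ll N$ for which the method is intended. Per observation, it converges to

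$$
\frac1{2\sigma_\epsilon^2}\int p(s)\,\big(1-\rho(s)\big)_+\,ds ,
$$

where $\sigma_\epsilon^2$ is the noise variance and $\rho$ is the density of the sampled frequencies divided by the volume of the input domain. Our contributions are:

- **Exact error.** We prove this limit in every dimension, for every compact domain and a broad class of sampling schemes.
- **Optimal allocation.** We characterize the best shares at every limiting budget. For large budgets they are proportional to $\sqrt{w_qv_q}$, where $v_q$ measures the bandwidth of component $q$ not covered by the others. We obtain the exact loss of the Frobenius rule and show that the sigmoid keeps the loss bounded.
- **Optimal sampling.** We give an unbiased random scheme whose leading error no kernel matrix of rank $2M$ can improve.

## 2. Preliminaries

**SM kernel.** Let $n_q$ be the density of $N(\mu_q,\mathrm{diag}(\sigma_q^2))$ on $\mathbb R^D$. Put $p_q(s)=(n_q(s)+n_q(-s))/2$, $p=\sum_qw_qp_q$ and $W=\sum_qw_q$, with all $w_q>0$. Let $k_q$ be the Fourier transform of $p_q$, and let $K_q$ be its Gram matrix on the inputs $x_1,\dots,x_N$. The exact covariance is $K=\sigma_\epsilon^2I+\sum_qw_qK_q$.

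**Sampling schemes.** A scheme has finitely many groups. Group $q$ has an almost everywhere continuous density $\nu_q$ and a bounded continuous weight function $\omega_q>0$. It draws $m_q\ge1$ points $s_{q,i}\sim\nu_q$, all independently, and we set

$$
\hat K=\sigma_\epsilon^2I+\sum_q\frac1{m_q}\sum_{i=1}^{m_q}\omega_q(s_{q,i})\Big[\cos 2\pi s_{q,i}^T(x_a-x_b)\Big]_{a,b}.
$$

SVSS is the case $\nu_q=n_q$, $\omega_q\equiv w_q$. Its *Frobenius rule* (Jung et al., 2022, Proposition 3.3) is

$$
m_q\propto w_q\Big[\sum_{a<b}g_q(x_a-x_b)\Big]^{1/2},\qquad g_q(\tau)=1+k_q(2\tau)-2k_q(\tau)^2. \tag{1}
$$

**Error of the ELBO estimator.** Let $Y\sim N(0,K)$ be independent of the spectral points $\tilde s$, and define

$$
\Delta=\log N(Y;0,K)-\log N(Y;0,\hat K).
$$

The error in Eq. (11) of Jung et al. is an average of copies of $\Delta$, so every $L^1$ limit below applies to it.

**Asymptotic regime.** Fix the kernel, the noise and a compact set $\Omega\subset\mathbb R^D$ of volume one. The inputs lie in $T\Omega$, and $T\to\infty$. We assume:

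- **(A1)** A uniformly chosen input $x$ can be coupled with a uniform point $x'$ of $T\Omega$ so that $|x-x'|\to0$ in probability.
- **(A2)** $m_q/T^D\to\alpha_q\in[0,\infty)$, $N/T^D\to\infty$, and $\log N=o(T)$.

Grids of vanishing spacing on a box satisfy (A1). Independent uniform inputs satisfy it in probability: matching the two laws on cells of side $h$ leaves expected mass $O(\sqrt{(T/h)^D/N})$ unmatched.

## 3. Methodology

### 3.1. The Error of the ELBO Estimator

**Proposition 3.1.** *Assume (A1) and (A2), and put $\rho(s)=\sum_q\alpha_q(\nu_q(s)+\nu_q(-s))$. Then*

$$
\frac{\Delta}{N}\longrightarrow\frac{\Psi}{2\sigma_\epsilon^2}\quad\text{in }L^1,\qquad \Psi=\int p(s)\big(1-\rho(s)\big)_+ds. \tag{2}
$$

*The same holds for every kernel with a continuous, even, integrable spectral density $p\ge0$. See Appendix A.1 for a proof.*

A domain of volume $T^D$ has $T^D$ degrees of freedom per unit volume of frequency, so $\rho=1$ is the Nyquist density. Where $\rho<1$, each sampled frequency captures a full degree of freedom, even though random points cluster. Where $\rho>1$, the surplus does nothing for other frequencies. The weights $\omega_q$ do not enter the limit.

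### 3.2. Strategies for Reducing the Error

**Optimal allocation.** Consider SVSS with $M/T^D\to\alpha>0$ and shares $m_q/M\to a_q$. Then $\Psi$ becomes

$$
\Psi_\alpha(a)=\int p\,\Big(1-2\alpha\sum_qa_qp_q\Big)_+ds .
$$

**Proposition 3.2.** *Assume (A1) and the conditions on $N$ in (A2).*

1. *The minimum of $\mathrm E\Delta/N$ over allocations of $M$ points converges to $\min_a\Psi_\alpha(a)/(2\sigma_\epsilon^2)$, where $a$ ranges over the simplex.*
2. *$\Psi_\alpha$ is convex. A vector $a$ is optimal if and only if every $q$ with $a_q>0$ maximizes $\int_{\{\rho<1\}}p\,p_q$.*
3. *The shares of the Frobenius rule converge to $w_q/W$.*

*See Appendix A.2 for a proof.*

Unlike (1), the optimum depends on the budget. For small $\alpha$ we have $\rho<1$ everywhere, and it is optimal to give the whole budget to a component maximizing $\int p\,p_q$.

**Square-root law.** For large $\alpha$, the points of a component cover about $\kappa=\sqrt{2\log\alpha}$ standard deviations around its mean. The error arises at the edge of this region, unless another component covers that edge.

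To treat overlapping and separated peaks together, let $\mu_q=\mu_q^0+\kappa b_q$, with $\mu_q^0,b_q,\sigma_q,w_q$ fixed. A fixed kernel is the case where all $b_q=0$. Define

$$
E_q=\{b_q+\sigma_q\circ z:|z|\le1\},\qquad y_q=b_q+\sigma_q\circ z\quad\text{with $z$ uniform on the unit sphere}.
$$

The *competitors* of $E_q$ are the ellipsoids $\pm E_r$ with $r\ne q$, together with $-E_q$ if $b_q\neq0$. We assume that $y_q$ almost surely avoids their boundaries. For $D\ge2$, this only asks that they differ from $E_q$.

Let $\phi_q$ be the probability that $y_q$ lies outside all competitors, halved if $b_q=0$. The *exposed bandwidth* is $v_q=\phi_q\prod_{l=1}^D\sigma_{q,l}$.

**Proposition 3.3.** *For each $a\in(0,\infty)^Q$, as $\alpha\to\infty$,*

$$
\Psi_\alpha(a)\sim\frac{(2\pi)^{D/2}}{2\Gamma(D/2)}\,\frac{(\log\alpha)^{D/2-1}}{\alpha}\sum_q\frac{w_qv_q}{a_q}. \tag{3}
$$

*The optimal shares converge to $\sqrt{w_qv_q}\big/\sum_r\sqrt{w_rv_r}$. The ratio $\Psi_\alpha(a)/\min\Psi_\alpha$ converges to*

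$$
\frac{(\sum_qw_q)(\sum_qv_q)}{(\sum_q\sqrt{w_qv_q})^2}\ \ \text{for the Frobenius rule},\qquad
\frac{Q\sum_qw_qv_q}{(\sum_q\sqrt{w_qv_q})^2}\ \ \text{for equal sampling}. \tag{4}
$$

*See Appendix A.3 for a proof.*

The second ratio is at most $Q$, whereas the first is unbounded already for $Q=2$. Comparing the numerators shows that the Frobenius rule has the smaller ratio exactly when the weights and the exposed bandwidths are positively correlated.

Formula (3) also supports the modification in Appendix A.2 of Jung et al. Their sigmoid takes values in $(1/2,1)$, so every limiting share is at least $1/(2Q-1)$. The limiting ratio is then at most $2Q-1$.

**Arbitrary inputs.** A square-root rule also minimizes an upper bound that needs no asymptotics.

**Proposition 3.4.** *Let $d_q=\mathrm{Tr}[w_qK_q(w_qK_q+\sigma_\epsilon^2I)^{-1}]$. For all inputs and all allocations, SVSS satisfies*

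$$
\mathrm E\Delta\le\frac N{2\sigma_\epsilon^2}\sum_q\frac{w_qd_q}{m_q}.
$$

*Over positive real $m_q$ with sum $M$, the bound is smallest for $m_q\propto\sqrt{w_qd_q}$. See Appendix A.4 for a proof.*

**Level-set sampling.** Even the best allocation oversamples the peaks at large budgets. To avoid this, choose the level $\tau$ so that $U=\{p>\tau\}$ has volume $2\alpha$. Draw $M-1$ points uniformly from $U$, with weight function $|U|\,p$. Draw one point from the density proportional to $p1_{U^c}$, with weight $\int_{U^c}p$. Then $\mathrm E\hat K=K$.

**Proposition 3.5.** *Assume (A1), the conditions on $N$ in (A2), and $M/T^D\to\alpha>0$. Level-set sampling has $\Psi=\int_{U^c}p$. Moreover, every sequence of matrices $L\succeq0$ of rank at most $2M$ satisfies*

$$
\liminf\frac1N\,\mathrm{KL}\big(N(0,K)\,\|\,N(0,L+\sigma_\epsilon^2I)\big)\ge\frac1{2\sigma_\epsilon^2}\int_{U^c}p .
$$

*See Appendix A.5 for a proof.*

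Thus independent random frequencies match the truncated eigendecomposition to leading order, while using only the volume of the domain. For a fixed SM kernel, comparing $U$ with a ball of the same volume gives $\Psi=O(e^{-c\alpha^{2/D}})$, against roughly $1/\alpha$ in (3).

## 4. Related Work

**Likelihood error of random features.** Random Fourier features are due to Rahimi & Recht (2007), and the sparse spectrum likelihood to Lázaro-Gredilla et al. (2010). Potapczynski et al. (2021) determine the signs of the biases of its two terms and give an $O(1/M)$ rate for fixed data. Stephenson et al. (2022) obtain a KL bound of order $N^2\log N/M$, which exceeds the scale $N$ of (2) when $M\ll N$. Daskalakis et al. (2022) give KL upper bounds for modified features of the Gaussian kernel. To our knowledge, no earlier result identifies the leading term in our regime, which is what a comparison of allocations requires.

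**Choice of the sampling density.** Bach (2017) and Avron et al. (2017) show that leverage-score sampling needs $O(d\log d)$ features at effective dimension $d$. Avron et al. also observe that classical features undersample the edge of the band, and propose a nearly flat sampling density. Level-set sampling follows their idea. Proposition 3.5 adds that, in our regime, it loses neither a logarithm nor a constant. Proposition 3.4 is a stratified analogue of resolvent bounds of Mourtada & Rosasco (2022).

**Completeness of exponentials.** Our lower bound is a dimension count in the manner of Landau (1967). Completeness of random exponential systems was studied by Seip & Ulanovskii (1997), Chistyakov et al. (2001) and Ghosh (2015). Ergodic arguments are established in that literature, and Lemma A.2 belongs to the same circle of ideas. We prove it in full because we need the size of the residual below the critical density, on an arbitrary compact domain.

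## 5. Examples

Table 1 evaluates Proposition 3.3 for two components with weights $(100,1)$.

*Table 1. Large-budget error relative to the optimal allocation.*

| Strong component | $(v_1,v_2)\propto$ | Optimal $a_1$ | Frobenius rule | Equal sampling |
|---|---|---|---|---|
| wide | $(100,1)$ | $100/101$ | $1$ | $1.96$ |
| as wide as the weak one | $(1,1)$ | $10/11$ | $1.67$ | $1.67$ |
| narrow | $(1,100)$ | $1/2$ | $25.5$ | $1$ |
| covered by the weak one | $(0,1)$ | $0$ | $101$ | $2$ |

The third row describes a strong seasonal peak beside a weak broad band. The last row occurs for a fixed kernel with $D=1$ and $\sigma_1<\sigma_2$, since only the widest component is then exposed.

## 6. Conclusion

To leading order, the ELBO error of SVSS is the spectral power that its points leave uncovered at the Nyquist density. This determines the optimal allocation, shows when the Frobenius rule helps, and yields an unbiased scheme that is optimal among approximations of its rank.

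## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

Chistyakov, G., Lyubarskii, Yu., and Pastur, L. On completeness of random exponentials in the Bargmann–Fock space. *J. Math. Phys.*, 42, 2001.

Daskalakis, C., Dellaportas, P., and Panos, A. How good are low-rank approximations in Gaussian process regression? *AAAI*, 2022.

Ghosh, S. Determinantal processes and completeness of random exponentials: the critical case. *Probab. Theory Relat. Fields*, 163, 2015.

Hörmander, L. *The Analysis of Linear Partial Differential Operators I*. Springer, 1990.

Jung, Y., Song, K., and Park, J. Efficient approximate inference for stationary kernel on frequency domain. *ICML*, 2022.

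Landau, H. J. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Lázaro-Gredilla, M., Quiñonero-Candela, J., Rasmussen, C. E., and Figueiras-Vidal, A. R. Sparse spectrum Gaussian process regression. *JMLR*, 11, 2010.

Mourtada, J. and Rosasco, L. An elementary analysis of ridge regression with random design. *C. R. Math.*, 360, 2022.

Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., and Cunningham, J. P. Bias-free scalable Gaussian processes via randomized truncations. *ICML*, 2021.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

Seip, K. and Ulanovskii, A. M. The Beurling–Malliavin density of a random sequence. *Proc. Amer. Math. Soc.*, 125, 1997.

Stephenson, A., Allison, R., and Pyzer-Knapp, E. Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036, 2022.

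Wilson, A. and Adams, R. Gaussian process kernels for pattern discovery and extrapolation. *ICML*, 2013.

# Supplementary Material

## A. Proofs

### A.1. Proof for Proposition 3.1

Lemma A.1 reduces the error to a regression residual. Lemma A.2 is used to bound this residual from above, and Lemmas A.3 and A.4 to bound it from below.

Write $e_s(x)=e^{2\pi is^Tx}$, and let $u_s=N^{-1/2}(e_s(x_a))_{a\le N}$, a unit vector in $\mathbb C^N$. Let $P_V$ denote the orthogonal projection onto a subspace $V$. List the $2M$ frequencies $\pm s_{q,i}$ as $t_j$, and give each the penalty $\lambda_j=2\sigma_\epsilon^2m_q/(N\omega_q(s_{q,i}))$. Then

$$
K=\sigma_\epsilon^2I+N\!\int p(s)\,u_su_s^*\,ds,\qquad \frac{\hat K}{\sigma_\epsilon^2}=I+\sum_j\frac{u_{t_j}u_{t_j}^*}{\lambda_j},\qquad\sum_j\frac1{\lambda_j}\le CN
$$

for a constant $C$. The ridge regression identity gives

$$
r(s):=\sigma_\epsilon^2\,u_s^*\hat K^{-1}u_s=\min_{c}\Big\{\Big\|u_s-\sum_jc_ju_{t_j}\Big\|^2+\sum_j\lambda_j|c_j|^2\Big\}\in[0,1]. \tag{5}
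$$

Put $\mathcal R=\int p\,r$.

**Lemma A.1.** *We have $\log\det(K/\sigma_\epsilon^2)=o(N)$, and $\Delta/N-\mathcal R/(2\sigma_\epsilon^2)\to0$ in $L^1$.*

*Proof.* Let $S\succeq0$ and $\dim V=n$. Hadamard's inequality in a basis adapted to $V$, followed by concavity of the logarithm, gives

$$
0\le\log\det(I+S)\le n\log(1+\mathrm{Tr}S/n)+\mathrm{Tr}((I-P_V)S).
$$

The first term on the right is $o(N)$ when $n=o(N)$ and $\mathrm{Tr}S=O(N)$. Taking $V$ to be the span of the $u_{t_j}$ shows that $\log\det(\hat K/\sigma_\epsilon^2)=o(N)$, uniformly in $\tilde s$.

For $K$, take $V$ to be the vectors that are constant on each cell of a grid of side $h$. Then $n=O((T/h)^D)=o(N)$ and $\mathrm{dist}(u_s,V)\le2\pi\sqrt D\,h|s|$. Hence

$$
\limsup \frac1N\log\det(K/\sigma_\epsilon^2)\le\sigma_\epsilon^{-2}\int p(s)\min(1,4\pi^2Dh^2|s|^2)\,ds,
$$

which tends to zero with $h$.

Next, $\mathrm{Tr}(K\hat K^{-1})=N\mathcal R/\sigma_\epsilon^2+\mathrm{Tr}(\sigma_\epsilon^2\hat K^{-1})$, and the last trace lies in $[N-2M,N]$. Therefore, uniformly in $\tilde s$,

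$$
2\,\mathrm E[\Delta\mid\tilde s]=\mathrm{Tr}(K\hat K^{-1})-N+\log\frac{\det\hat K}{\det K}=\frac{N\mathcal R}{\sigma_\epsilon^2}+o(N). \tag{6}
$$

Finally, $\|\hat K^{-1}-K^{-1}\|_2\le\sigma_\epsilon^{-2}$ gives $\mathrm{Var}(\Delta\mid\tilde s)\le\|K\|_F^2/(2\sigma_\epsilon^4)$. By (A1), the distance between two independently chosen inputs tends to infinity in probability. The kernel vanishes at infinity, so $\|K\|_F^2=o(N^2)$. □

For $\Lambda\subset\mathbb R^D$, let $\delta(s,\Lambda)$ be the squared distance in $L^2(\Omega)$ from $e_s$ to the closed span of $\{e_t:t\in\Lambda\}$. Translating $s$ and $\Lambda$ together leaves it unchanged.

We use two facts about a homogeneous Poisson process $\Pi$ of intensity $\varrho$ (Last & Penrose, 2017). Every translation-invariant event has probability zero or one. Also, for measurable $f\ge0$, the Mecke formula holds:

$$
\mathrm E\sum_{t\in\Pi}f(t,\Pi\setminus\{t\})=\varrho\int\mathrm Ef(t,\Pi)\,dt .
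$$

**Lemma A.2.** *For every $\varrho\ge0$, we have $\bar\delta:=\mathrm E\,\delta(0,\Pi)\le(1-\varrho)_+$.*

*Proof.* We first show that

$$
\varrho\,\Pr\big(\delta(0,\Pi)>0\big)\le1-\bar\delta. \tag{7}
$$

Let $B_R$ be the centered ball of radius $R$, and fix $\lambda>0$. On $L^2(\Omega)$, put $S=\sum_{t\in\Pi\cap B_R}e_te_t^*$ and $A=S(S+\lambda)^{-1}$. The Sherman–Morrison formula gives

$$
\mathrm{Tr}A=\sum_{t\in\Pi\cap B_R}\frac{z_t}{1+z_t},\qquad z_t=e_t^*(S-e_te_t^*+\lambda)^{-1}e_t\ge\frac{\delta(t,\Pi\setminus\{t\})}{\lambda}.
$$

By the Mecke formula and stationarity,

$$
\mathrm E\,\mathrm{Tr}A\ge\varrho\,|B_R|\;\mathrm E\frac{\delta(0,\Pi)}{\lambda+\delta(0,\Pi)}.
$$

On the other hand, Plancherel's theorem gives $\mathrm{Tr}A=\int e_s^*Ae_s\,ds$. Fix $R'>0$. The operator $A$ is dominated by the projection onto the closed span of $\{e_t:t\in\Pi\}$, so $\mathrm E\,e_s^*Ae_s\le1-\bar\delta$. We use this for $|s|\le R+R'$, and $A\preceq S/\lambda$ elsewhere. This gives

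$$
\mathrm E\,\mathrm{Tr}A\le|B_{R+R'}|\,(1-\bar\delta)+\frac{\varrho|B_R|}{\lambda}\int_{|v|>R'}|\widehat{1_\Omega}(v)|^2dv .
$$

Divide by $|B_R|$. Letting $R\to\infty$, then $R'\to\infty$, then $\lambda\to0$ proves (7).

The event that $\{e_t:t\in\Pi\}$ is complete in $L^2(\Omega)$ is translation invariant. If it has probability one, then $\bar\delta=0$.

Otherwise, almost surely some $f\ne0$ is orthogonal to all these $e_t$. Since $\Omega$ is bounded, $s\mapsto\langle f,e_s\rangle$ is real analytic. It is not identically zero, so its zero set is null. Thus $\delta(s,\Pi)>0$ for almost every $s$. Fubini's theorem and stationarity give $\Pr(\delta(0,\Pi)>0)=1$, and (7) yields $\bar\delta\le1-\varrho$. □

**Lemma A.3.** *For each bounded measurable $B\subset\mathbb R^D$, uniformly over subspaces $V\subset\mathbb C^N$,*

$$
\int_B\|P_Vu_s\|^2ds\le T^{-D}\dim V+o(1).
$$

*Proof.* Embed $\mathbb C^N$ isometrically in the $L^2$ space of the coupling in (A1), so that $u_s$ becomes $e_s(x)$. By (A1), $\sup_{s\in B}\|e_s(x)-e_s(x')\|\to0$. Replacing $u_s$ by $e_s(x')$ therefore changes the integral by $o(1)$, uniformly in $V$.

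For a unit vector $f$, Plancherel's theorem on $T\Omega$ gives

$$
\int|\langle f,e_s(x')\rangle|^2ds=T^{-D}\,\mathrm E\big|\mathrm E[f\mid x']\big|^2\le T^{-D}.
$$

Sum this over an orthonormal basis of $V$. □

**Lemma A.4.** *Let $F\subset\mathbb R^D$ be compact and let $\varepsilon>0$. There is $c_0>0$ such that, for large $T$, some subspace $V_F\subset\mathbb C^N$ satisfies*

$$
\dim V_F\le(|F|+\varepsilon)T^D,\qquad\sup_{t\in F}\mathrm{dist}(u_t,V_F)\le e^{-c_0T}.
$$

*Proof.* Fix a small $\gamma>0$, and put $\ell=\gamma T$, $\ell'=(1+2\gamma)\ell$ and $n=\lfloor\gamma^2\ell\rfloor$. We use the standard repeated-convolution cutoff (Hörmander, 1990).

Given an interval of length $\ell$, take the indicator of the concentric interval of length $(1+\gamma)\ell$. Convolve it with $n$ centered uniform densities of width $\gamma\ell/n$. The result $\chi$ equals one on the given interval, is supported in an interval of length $\ell'$, and satisfies

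$$
|\hat\chi(v)|\le\ell'\Big(\frac{n}{\pi\gamma\ell|v|}\Big)^n\le\ell'\Big(\frac{\gamma}{\pi|v|}\Big)^n .
$$

The Fourier series of $\chi e_t$ with period $\ell'$ has coefficients $\hat\chi(k-t)/\ell'$ for $k\in\mathbb Z/\ell'$. For $n\ge2$, dropping the terms with $|k-t|>\gamma$ costs at most $2\pi^{-n}(1+\gamma\ell')$ in the supremum norm.

Now take products over the coordinates. On any grid cube of side $\ell$, the function $e_t$ is then uniformly within $e^{-c_0T}$ of a combination of those $e_k$ with $k\in\mathbb Z^D/\ell'$ and $|k-t|_\infty\le\gamma$.

Let $n_\gamma$ be the number of grid cubes of side $\gamma$ that meet $\Omega$, and let $F_\gamma$ be the $\gamma$-neighborhood of $F$ in the maximum norm. Define $V_F$ by restricting to the inputs all functions that, on each dilated cube, are combinations of the $e_k$ with $k\in F_\gamma\cap\mathbb Z^D/\ell'$. For large $T$,

$$
\dim V_F\le n_\gamma\gamma^D(1+2\gamma)^D|F_{2\gamma}|\,T^D .
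$$

By compactness, $n_\gamma\gamma^D\to1$ and $|F_{2\gamma}|\to|F|$ as $\gamma\to0$. □

*Proof of Proposition 3.1.* By Lemma A.1, it suffices to show that $\mathcal R\to\Psi$ in $L^1$.

**Upper bound.** Fix $R>0$ and $s\ne0$ such that every $\nu_q$ is continuous at $\pm s$. Put $\Lambda_T=\{T(t_j-s)\}_j\cap B_R$. For large $T$, each $s_{q,i}$ contributes at most one point to $\Lambda_T$, with density

$$
T^{-D}\big(\nu_q(s+v/T)+\nu_q(-s-v/T)\big),\qquad v\in B_R .
$$

By the Poisson approximation for independent rare events, $\Lambda_T$ converges in total variation to $\Pi\cap B_R$, where $\Pi$ has intensity $\rho(s)$.

The $\omega_q$ are bounded below near $\pm s$, and $m_q/N\to0$. The penalties of these points are therefore at most some deterministic $\eta_T\to0$. Using only these points in (5) gives $r(s)\le H_T(\Lambda_T)$, where

$$
H_T(\Lambda)=\min_c\Big\{\frac1N\sum_{a=1}^N\Big|1-\sum_{v\in\Lambda}c_ve_v(x_a/T)\Big|^2+\eta_T\|c\|^2\Big\}\le1 .
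$$

By (A1), the empirical law of the $x_a/T$ converges weakly to the uniform law on $\Omega$. Hence $\limsup H_T(\Lambda)\le\delta(0,\Lambda)$ for each fixed finite $\Lambda$. Convergence in total variation and the reverse Fatou lemma give

$$
\limsup\mathrm E\,r(s)\le\mathrm E\,\delta(0,\Pi\cap B_R).
$$

Letting $R\to\infty$ and applying Lemma A.2, we get $\limsup\mathrm E\,r(s)\le(1-\rho(s))_+$ for almost every $s$. A second use of the reverse Fatou lemma yields

$$
\limsup\mathrm E\mathcal R\le\Psi. \tag{8}
$$

**Lower bound.** Fix an open cube $G$ and $\varepsilon>0$. Choose a closed cube $B\supset G$ with $\int_{B^c}\rho\le\varepsilon$. Put $F=B\setminus G$ and

$$
V=V_F+\mathrm{span}\{u_{t_j}:t_j\notin F\}.
$$

The number of $t_j\notin F$ has mean $(\int_{F^c}\rho+o(1))T^D$ and variance $O(T^D)$. So, with probability tending to one,

$$
T^{-D}\dim V\le|F|+\int_G\rho+3\varepsilon .
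$$

The minimizer in (5) has $\sum_j\lambda_j|c_j|^2\le1$, so $\sum_j|c_j|\le\sqrt{CN}$ by Cauchy–Schwarz. By Lemma A.4, the vector $\sum_jc_ju_{t_j}$ lies within $\sqrt{CN}e^{-c_0T}$ of $V$. This is $o(1)$ because $\log N=o(T)$. Therefore

$$
1-r(s)\le\|P_Vu_s\|^2+o(1)\quad\text{uniformly in }s .
$$

Also, $\|P_Vu_s\|^2=1-o(1)$ uniformly on $F$. With probability tending to one, Lemma A.3 now gives

$$
\int_G(1-r)\le\int_B\|P_Vu_s\|^2ds-|F|+o(1)\le\int_G\rho+3\varepsilon+o(1).
$$

Since $r\ge0$ and $\varepsilon$ is arbitrary, every finite family of disjoint open cubes satisfies

$$
\mathcal R\ge\sum_G\big(\inf_Gp\big)\Big(\int_G(1-\rho)\Big)_+-o_P(1).
$$

Take dyadic families that refine and exhaust $\mathbb R^D$. By continuity of $p$, Lebesgue differentiation and Fatou's lemma, the sums have lower limit at least $\Psi$. Thus $(\Psi-\mathcal R)_+\to0$ in probability, and also in $L^1$ because it is bounded. Together with (8), this gives

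$$
\mathrm E|\mathcal R-\Psi|=\mathrm E\mathcal R-\Psi+2\,\mathrm E(\Psi-\mathcal R)_+\to0. \qquad □
$$

### A.2. Proof for Proposition 3.2

Every sequence of allocations has a subsequence whose shares converge, and every point of the simplex is a limit of shares. Proposition 3.1 allows $\alpha_q=0$, so it gives the first claim.

The integrand of $\Psi_\alpha$ is convex in $a$. The function $\rho$ is real analytic and vanishes at infinity, so $\{\rho=1\}$ is null. Dominated convergence gives

$$
\frac{\partial\Psi_\alpha}{\partial a_q}=-2\alpha\int_{\{\rho<1\}}p\,p_q .
$$

The second claim is then the first-order condition for a convex function on the simplex.

Finally, $g_q$ is bounded and tends to one at infinity. By (A1), its average over pairs of inputs tends to one. Substituting this in (1) gives the third claim. □

### A.3. Proof for Proposition 3.3

The union of the $\pm E_q$ is compact with nonempty interior, so its boundary has positive $(D-1)$-dimensional measure. This boundary lies on the boundaries of the ellipsoids and in none of their interiors. By our assumption on the $y_q$, some $v_q$ is therefore positive.

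Since $\rho$ is even, $\Psi_\alpha(a)=\sum_qw_q\,\mathrm E_{s\sim n_q}(1-\rho(s))_+$. Fix $q$ and write $s=\mu_q+\sqrt{2\xi}\,\sigma_q\circ z$, where $\xi\sim\mathrm{Gamma}(D/2,1)$ is independent of the uniform direction $z$. The contribution of $n_q(s)$ to $\rho(s)$ is

$$
\zeta=\alpha a_qn_q(s)=\beta e^{-\xi},\qquad\beta=\frac{\alpha a_q}{(2\pi)^{D/2}\prod_l\sigma_{q,l}} .
$$

Changing variables from $\xi$ to $\zeta$ and using $\rho(s)\ge\zeta$, we obtain for $\beta>1$

$$
\mathrm E(1-\rho(s))_+=\frac1{\beta\,\Gamma(D/2)}\,\mathrm E_z\int_0^1\Big(\log\frac\beta\zeta\Big)^{D/2-1}(1-\rho(s))_+\,d\zeta. \tag{9}
$$

Fix $(\zeta,z)$ and let $\alpha\to\infty$. Then $s/\kappa\to y_q$, and, with coordinatewise division,

$$
\log\big(\alpha a_rn_r(\pm s)\big)=\frac{\kappa^2}2\Big(1-\Big|\frac{\pm y_q-b_r}{\sigma_r}\Big|^2+o(1)\Big).
$$

So the contribution of a competitor tends to infinity if $y_q$ is in its interior, and to zero if $y_q$ is outside it. Call $z$ *exposed* if $y_q$ is outside all competitors. For almost every other $z$, the factor $(1-\rho(s))_+$ tends to zero. For exposed $z$ there are three cases.

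- If $b_q\ne0$, the factor tends to $1-\zeta$, whose integral is $1/2$.
- If $b_q=0$ and $\mu_q=0$, the mirror term $\alpha a_qn_q(-s)$ equals $\zeta$. The factor tends to $(1-2\zeta)_+$, whose integral is $1/4$.
- If $b_q=0$ and $\mu_q\ne0$, the mirror term is $\zeta\exp(-2\sum_ls_l\mu_{q,l}/\sigma_{q,l}^2)$. It tends to zero or infinity according to the sign of $z^T(\mu_q/\sigma_q)$. The exposed set is symmetric under $z\mapsto-z$, so the factor tends to $1-\zeta$ on half of it and to zero on the other half.

In every case, $\mathrm E_z\int_0^1$ of the limit equals $\phi_q/2$. The ratio $(\log(\beta/\zeta)/\log\alpha)^{D/2-1}$ tends to one and is bounded by a constant times $(1+\log(1/\zeta))^{D/2}$. Dominated convergence in (9) proves (3).

Let $h_\alpha$ be the factor in front of the sum in (3). Optimizing (3) over the interior of the simplex gives

$$
\limsup\,\frac{\min\Psi_\alpha}{h_\alpha}\le\Big(\sum_q\sqrt{w_qv_q}\Big)^2 .
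$$

Suppose that minimizers converge to $a$ along a subsequence. Since $\Psi_\alpha$ is nonincreasing in each coordinate, eventually $\min\Psi_\alpha\ge\Psi_\alpha(a+\varepsilon\mathbf 1)$. Apply (3) and let $\varepsilon\to0$. Along this subsequence,

$$
\liminf\,\frac{\min\Psi_\alpha}{h_\alpha}\ge\sum_{q:\,v_q>0}\frac{w_qv_q}{a_q}\ge\Big(\sum_q\sqrt{w_qv_q}\Big)^2 .
$$

The last step is Cauchy–Schwarz, with equality only for $a_q\propto\sqrt{w_qv_q}$. This identifies the limits of the minimizers and of the normalized minimum. Substituting $a_q=w_q/W$ and $a_q=1/Q$ in (3) gives (4). □

### A.4. Proof for Proposition 3.4

Put $\theta_q=Nw_q/(m_q\sigma_\epsilon^2)$. A point of component $q$ adds to $\hat K$ a matrix $B\succeq0$ of trace $\theta_q\sigma_\epsilon^2$. For a fixed matrix $H\succeq\sigma_\epsilon^2I$, the spectrum of $Z=H^{-1/2}BH^{-1/2}$ lies in $[0,\theta_q]$. Hence

$$
\mathrm E(I+Z)^{-1}\preceq I-\frac{\mathrm EZ}{1+\theta_q}\preceq\Big(I+\frac{\mathrm EZ}{1+\theta_q}\Big)^{-1},
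$$

that is, $\mathrm E(H+B)^{-1}\preceq(H+\mathrm EB/(1+\theta_q))^{-1}$.

Apply this to one point at a time, conditioning on those that remain. We obtain $\mathrm E\hat K^{-1}\preceq K_*^{-1}$, where $K_*=\sigma_\epsilon^2I+\sum_qL_q$ and $L_q=w_qK_q/(1+\theta_q)$. Jensen's inequality gives $\mathrm E\log\det\hat K\le\log\det K$. By the first equality in (6),

$$
2\,\mathrm E\Delta\le\mathrm{Tr}\big((K-K_*)K_*^{-1}\big)=\sum_q\theta_q\mathrm{Tr}(L_qK_*^{-1})\le\sum_q\theta_q\mathrm{Tr}\big(L_q(L_q+\sigma_\epsilon^2I)^{-1}\big)\le\sum_q\theta_qd_q .
$$

Cauchy–Schwarz gives the minimizing allocation. □

### A.5. Proof for Proposition 3.5

The SM density is positive, real analytic and vanishes at infinity, so its level sets are null. Hence $\tau$ exists, and both sampling densities are almost everywhere continuous. Since $U=-U$ and $|U|=2\alpha$, we have $\rho=1_U$. Proposition 3.1 gives $\Psi=\int_{U^c}p$.

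Let $V$ be the range of $L$ in $\mathbb C^N$, and put $g(s)=\|P_Vu_s\|^2\in[0,1]$. We have $\sigma_\epsilon^2(L+\sigma_\epsilon^2I)^{-1}\succeq I-P_V$ and $\log\det(I+L/\sigma_\epsilon^2)\ge0$. The Gaussian KL formula and Lemma A.1 therefore give

$$
2\,\mathrm{KL}\ge\frac N{\sigma_\epsilon^2}\int p\,(1-g)-o(N).
$$

For any cube $B$, the inequality $pg\le(p-\tau)_++\tau g$ and Lemma A.3 give

$$
\int pg\le\int_U(p-\tau)+2\alpha\tau+\int_{B^c}p+o(1)=\int_Up+\int_{B^c}p+o(1).
$$

Let $T\to\infty$, and then let $B$ increase to $\mathbb R^D$. □

## B. Limitations

- Proposition 3.1 assumes evenly spread inputs in a fixed dimension, and outputs drawn from the exact model at the given hyperparameters. It does not describe the course of training. Only Proposition 3.4 covers arbitrary inputs.
- The zero–one law in Lemma A.2 gives no rate of convergence, and we have run no experiments. Table 1 reports limits in which $T\to\infty$ first and $\alpha\to\infty$ second.
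- The lower bound uses $\log N=o(T)$ to exclude fits with exponentially large coefficients. We make no claim about the limit when $N$ grows faster, which includes the case of a fixed domain.
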